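# Color refinement and the number of rounds needed for community detection from block sums in Gaussian weighted networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For balanced homogeneous weighted networks, the pseudo-likelihood update of Cerqueira and Levina turns a rough labeling with evenly spread errors into a consistent one in a single round of block sums. We determine how far this extends. Our model has Gaussian weights with a common variance, a fixed number $K$ of communities and any fixed pattern of means with distinct rows. The initial labels have independent errors with a positive confusion matrix. Color refinement of the mean matrix, started from the confusion matrix, defines a depth $\tau$. Suppose the signal-to-noise ratio diverges more slowly than any power of the number of nodes $n$. Then no fixed number of rounds below $\tau$ gives consistency, even with $n^{2-\beta}$ arbitrary linear statistics per round, for any $\beta>0$. If $\tau$ is finite, $\tau$ rounds of $O(n)$ block sums give consistency, and $\tau+1$ rounds give the optimal error exponent of the fully observed network. The depth is one if more than half of every community is initially labeled correctly, and it can be $K/2$ just below one half. For balanced communities and overall initial accuracy $\gamma>1/K$, the largest finite depth is exactly $\lceil(1-\gamma)K\rceil$. In the same setting, no one-round method with $o(n^2)$ linear statistics improves on the exponent of Cerqueira and Levina.

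## 1 Introduction

Many fast community detection methods look at a network only through block sums. Given provisional labels, they add up the edge weights between each node and each provisional community, cluster these sums, and repeat. The pseudo-likelihood algorithm of Amini et al. (2013) is the standard example for binary networks. Cerqueira and Levina (2023) extended it to the stochastic block model with Gaussian edge weights.

Their analysis suggests that very little is required of the initial labels. It assumes a homogeneous model, with one mean within communities and another between them. Suppose the communities are balanced, a fraction $\gamma\ne1/K$ of each is labeled correctly, and the remaining nodes are spread evenly over the wrong labels. Then one update is consistent, and its error exponent is within a constant factor of the optimal exponent of Xu et al. (2020). They also treat two unbalanced communities, and leave heterogeneous models open.

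Other work on refinement shows that optimal rates can be reached from a sufficiently accurate initializer; see Gao et al. (2017), Gao and Zhang (2022), and, for general block models, Liu et al. (2026) and Zhou (2026). These guarantees do not say how many updates are necessary from a rough start. Davison and Ward (2026) characterize when a single fixed aggregation of a network makes the mean profiles of two communities coincide. That phenomenon corresponds to the first step of the refinement studied here.

Lower bounds on adaptive rounds are known for finding a low-rank spike without an initial estimate. Simchowitz et al. (2017) treat matrix-vector products, and Kacham and Woodruff (2023) treat general linear measurements. With an initial estimate, Celentano et al. (2020) and Montanari and Wu (2022) find the best error after a given number of iterations. Their results concern first order methods with regular update functions at a fixed signal-to-noise ratio.

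A separate literature shows that message passing neural networks are limited by color refinement, the one-dimensional Weisfeiler–Leman algorithm (Morris et al., 2019). That limit comes from the symmetry of the method, and random node features remove it (Abboud et al., 2021).

We show that, in a noisy network, color refinement limits every method based on linear statistics, including randomized methods that know all the parameters. For Gaussian weights with a common variance and initial labels with independent errors, we give a necessary and sufficient condition for consistency in a fixed number $T$ of rounds. Either $T$ steps of refinement separate the communities, or the signal is so strong that $T$ power iterations succeed with no initial labels at all. We also obtain the optimal error exponent, under a restriction on the number of statistics when $T$ equals the depth. Finally, we find the largest finite depth compatible with a given initial accuracy for balanced communities.

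Section 2 defines the model, the depth and an algorithm. The results are stated in Section 3 and discussed in Section 4. Section 5 contains the proofs.

## 2 Block sum procedures for the weighted stochastic block model

Fix $K\ge2$. Node $i\in\{1,\dots,n\}$ has an unobserved community $c_i$ and an observed initial label $e_i$, both in $\{1,\dots,K\}$. The pairs $(e_i,c_i)$ are independent, with

$$\mathbb P(e_i=x,\ c_i=k)=R_{xk}>0 .$$

The confusion matrix $R$ is fixed, and $\pi_k=\sum_xR_{xk}$. Given $(c,e)$, the weights $W_{ij}=W_{ji}$, $i<j$, are independent, with

$$W_{ij}\sim\mathscr N(B_{c_ic_j},\sigma^2),\qquad B_{kl}=b+\frac{\sigma\lambda}{\sqrt n}M_{kl},\tag{1}$$

and $W_{ii}=0$. Here $M$ is a fixed symmetric matrix with distinct rows. The parameters $b,\sigma,\lambda$ may depend on $n$, with $b/\sigma$ bounded.

The homogeneous model with means $a$ and $b$ has $M=\pm I$ and $\lambda^2=n(a-b)^2/\sigma^2$. Cerqueira and Levina fix the confusion counts in their analysis, whereas we draw them at random. As in their bound on the expected error, the initial labels are independent of the noise.

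A *$(T,N)$-procedure* works in $T$ rounds. In each round it chooses at most $N$ linear statistics $\sum_{i<j}A_{ij}W_{ij}$ and observes their exact values. Its choices and its output $\hat c$ may depend measurably on $e$, on earlier answers, on independent randomness and on all the model parameters.

The class includes block sums with hard or soft labels, sums that use a different labeling for each node, power iterations and sampling of edges. In particular, $T$ outer iterations of the pseudo-likelihood algorithm form a $(T,Kn)$-procedure, with one proviso. The variances that start its first EM loop must be fixed in advance or computed from the block sums. The published version starts them at sample variances of the weights, which are the only nonlinear statistics it uses.

We now define colorings $\chi_0,\chi_1,\dots$ of the $K$ communities. Let $\chi_0$ be constant. Given $\chi_t$, let $g_{t,i}=(e_i,\chi_t(c_i))$ and

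$$D_{t+1}(k,l)=\mathbb E\Big[\big(\mathbb E[M_{kc_1}-M_{lc_1}\mid g_{t,1}]\big)^2\Big].\tag{2}$$

Communities $k$ and $l$ receive the same color under $\chi_{t+1}$ if and only if $D_{t+1}(k,l)=0$. In words, they have the same expected sums over the blocks defined by $g_t$.

By induction, $\chi_{t+1}$ refines $\chi_t$ and $D_t(k,l)$ is nondecreasing in $t$. Define

$$D_t=\min_{k\ne l}D_t(k,l),\qquad \tau=\inf\{t\ge1:D_t>0\}.$$

We call $\tau\in\{1,2,\dots,\infty\}$ the *depth* of $(M,R)$. For $t>\tau$, the variable $g_{t-1,i}$ determines $c_i$, so $D_t$ equals

$$D_*=\min_{k\ne l}\sum_m\pi_m(M_{km}-M_{lm})^2 .$$

The following algorithm imitates this refinement. It departs from the pseudo-likelihood algorithm by keeping the initial labels in every round, clustering by $K$-means, and splitting the nodes. It needs none of $M,R,b,\sigma,\lambda$. Any $K$-means solution within a constant factor of the optimum may be used.

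**Algorithm 1.** *Input:* $W$, $e$, $K$, $T$ and $0<\varepsilon<1/(3T)$.

1. Reserve $2T$ disjoint small sets of $\lfloor\varepsilon n\rfloor$ nodes each. The remaining nodes form the large set.
2. Perform two runs in parallel, each with its own $T$ small sets. In a run, let $I_{T-1}$ be the large set, and let the other members of $I_0,\dots,I_T$ be the small sets of that run. Divide $I_0$ into blocks according to $e$. For $t=1,\dots,T$:
   - For each node $i$, compute the vector $y_i$ with entries $|S|^{-1/2}\sum_{j\in S}W_{ij}$, where $S$ ranges over the nonempty blocks of $I_{t-1}$.
   - Apply $K$-means to $\{y_i:i\in I_t\}$. Divide $I_t$ into blocks according to the pair (initial label, cluster).
3. In each run, assign every node to the nearest $K$-means center of round $T$. Permute the labels of the second run to agree best with the first on the large set.

*Output:* the labels of the second run on the small sets of the first run, and the labels of the first run elsewhere.

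This is a $(T,2K^2n)$-procedure.

## 3 Consistency results

We measure the error by

$$L(\hat c,c)=\min_\phi\frac1n\sum_{i=1}^n\mathbb 1\{\hat c_i\ne\phi(c_i)\},$$

where $\phi$ ranges over permutations of the labels. Let $r_n(T,N)$ be the infimum of $\mathbb EL(\hat c,c)$ over all $(T,N)$-procedures.

### 3.1 The number of rounds

**Theorem 1 (Consistency).** *In model (1), fix $T\ge1$ and suppose that $\lambda\to\infty$ and $N\ge2K^2n$. Then $r_n(T,N)\to0$ if and only if*

$$T\ge\tau\qquad\text{or}\qquad \frac{N\lambda^{2T}}{n^2}\to\infty .$$

The second alternative is the scale at which randomized power iteration succeeds (Gu, 2015), and it is familiar from the spiked matrix results cited above. The new content is that, below this scale, the initial labels help exactly as much as color refinement allows.

Suppose that $\lambda=n^{o(1)}$, which includes the scale $\lambda^2\asymp\log n$ of exact recovery, and that $2\le\tau<\infty$. Then $O(n)$ statistics per round suffice with $\tau$ rounds. With one round fewer, $n^{2-\beta}$ statistics per round do not suffice for any $\beta>0$.

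Necessity follows from a finite-sample bound, which also tolerates small changes in $M$.

**Proposition 2.** *There is a constant $C=C(M,R)$ with the following property. Let the data follow (1) with $\lambda\ge1$ and with $M$ replaced by a symmetric matrix $M'$ such that $\max_{k,l}|M'_{kl}-M_{kl}|\le\delta$. If $1\le T<\tau(M,R)$, then*

$$r_n(T,N)\ge\frac1C\exp\Big\{-(C\lambda^2)^T\Big(\frac N{n^2}+\delta^2\Big)\Big\}-C\exp(-n/C).$$

### 3.2 Error exponents

**Theorem 3 (Optimal exponent).** *In model (1), suppose that $\tau<\infty$, fix $T\ge\tau$, and let $\lambda\to\infty$.*

*(a) For each fixed $\varepsilon\in(0,1/(3T))$ there is a constant $C$ such that, for large $n$, Algorithm 1 satisfies*

$$\mathbb EL(\hat c,c)\le\exp\{-(1-3T\varepsilon)\lambda^2D_T/8\}+\exp(-n/C).$$

*(b) Suppose also that $\lambda^2=o(n)$ and $N\ge2K^2n$. Then*

$$r_n(T,N)=\exp\{-(1+o(1))\lambda^2D_T/8\}$$

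*under any one of the following conditions:*

- *(i) $T>\tau$;*
- *(ii) $T=1$ and $N=o(n^2)$;*
- *(iii) $N\le n^2\exp\{-(1+\beta)\lambda^2D_T/8\}$ for some fixed $\beta>0$.*

Condition (i) allows the procedure to read the whole network. Thus $\tau+1$ rounds of block sums attain the exponent $\lambda^2D_*/8$ of the best unrestricted estimator. When $N=n^{1+o(1)}$, condition (iii) holds whenever $\limsup\lambda^2D_T/(8\log n)<1$.

Consider the balanced homogeneous model with initial accuracy $\gamma\ne1/K$ and evenly spread errors. Put $\rho=(\gamma K-1)/(K-1)$. Then (2) gives $D_1=2\rho^2/K$ and $D_2=2/K$. Under the assumptions of part (b) with condition (ii),

$$r_n(1,N)=\exp\Big\{-(1+o(1))\frac{(\gamma K-1)^2}{4K(K-1)^2}\,\frac{n(a-b)^2}{\sigma^2}\Big\}.$$

This is the exponent in Theorem 1 of Cerqueira and Levina. In our model, the factor $\rho^2$ that separates it from the exponent of Xu et al. (2020) is therefore unavoidable in one round, and a second round removes it.

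For two unbalanced homogeneous communities with initial accuracies $\gamma_1,\gamma_2$, the one-round constant is

$$D_1=\frac{(\gamma_1\pi_1-(1-\gamma_2)\pi_2)^2}{\gamma_1\pi_1+(1-\gamma_2)\pi_2}+\frac{(\gamma_2\pi_2-(1-\gamma_1)\pi_1)^2}{\gamma_2\pi_2+(1-\gamma_1)\pi_1}.$$

### 3.3 Dependence on the initial labels

The last result relates the depth to the proportion $\gamma=\operatorname{tr}R$ of correct initial labels.

**Theorem 4 (Depth).**

*(a) If $R_{kk}>\pi_k/2$ for every $k$, then $\tau=1$ for every $M$.*

*(b) Let $K\ge4$ be even and $1/K<\gamma<1/2$. There is an $R$ with balanced communities, each having initial accuracy exactly $\gamma$, for which $\tau=K/2$ at matrices $M$ arbitrarily close to $I$. For the same $R$ and $M=I$, we have $\tau=\infty$.*

*(c) For every $K\ge2$ and $1/K<\gamma<1$, the largest finite depth among pairs $(M,R)$ with balanced communities and $\operatorname{tr}R=\gamma$ is $\lceil(1-\gamma)K\rceil$.*

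For example, take $K=50$, $\lambda^2\asymp\log n$ and $2K^2n\le N\le n^{1.99}$. If 51% of each community is labeled correctly, one round always gives consistency. At 49%, far above the 2% achieved by guessing, there are nearly homogeneous models in which 25 rounds give consistency and 24 do not.

## 4 Discussion

The one-step guarantee for pseudo-likelihood depends on how the initial errors are arranged. Even spreading with $\gamma\neq1/K$ makes $R$ invertible, and the proof of Theorem 4 shows that an invertible $R$ has depth one for every $M$. Larger depths require a singular $R$, as when the initializer treats two communities alike. They also require some communities to have equal expected block sums. By Proposition 2, equality up to order $\lambda^{-T}$ in $M$ is enough for the lower bound.

Our lower bounds count rounds of adaptivity and do not bound running time. The upper bounds are proved for Algorithm 1 and for power iteration. We do not claim that the original algorithm, which discards the old labels, is consistent after $\tau$ rounds. We also leave open the exponent at $T=\tau\ge2$ outside condition (iii), as well as unequal variances and growing $K$.

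## 5 Proofs

The lower bounds use a recursion for mutual information, in the spirit of Price and Woodruff (2013) and Simchowitz et al. (2017). The total information is of no use here, because it can be of order $n$ from the start. We instead reveal the colors $\chi_t(c_i)$ after round $t$ and bound only the information in excess of them.

We set $\sigma=1$ throughout. The constant $C$ may change from line to line. Until the end of the proof of Proposition 2, it depends only on $M$ and $R$.

For the lower bounds we may take $b=0$, since the parameters are known. We may also take the procedure to be deterministic, by conditioning on its randomness. The data are generated with $M'$ as in Proposition 2, while the colors are always computed from $M$.

Let $\mathcal H$ be the Euclidean space of arrays indexed by unordered pairs of distinct nodes, with standard basis $\mathbf 1_{ij}$. For a symmetric matrix $A$, let $[A]\in\mathcal H$ be its off-diagonal part. For $y\in\mathbb R^n$, let $s_i(y)=\sum_{j\ne i}y_j\mathbf 1_{ij}$. If $Z$ is the $n\times K$ membership matrix, then $[W]$ is a standard Gaussian vector shifted by

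$$\Theta=\lambda n^{-1/2}[ZM'Z^\top].$$

Orthonormalize the statistics of each round against one another and against all earlier ones. This does not change the information observed. If fewer than $N$ remain, add zero statistics whose answers are independent standard normal variables. By rotation invariance, the answers in round $t$ are

$$Y_t=Q_t\Theta+\zeta_t,\tag{3}$$

where $Q_t$ is a function of $(e,Y_{<t})$, and $\zeta_t\sim\mathscr N(0,I_N)$ given $(c,e,Y_{<t})$. The operators $Q_t^\top Q_t$ are mutually orthogonal projections of rank at most $N$.

Let $G_t=(g_{t,i})_{i\le n}$, $\bar Z_t=\mathbb E[Z\mid G_t]$ and $X_t=Z-\bar Z_t$. Given $G_t$, the rows of $X_t$ are independent and centered, with norm at most $\sqrt2$. The first lemma shows that a projection chosen with little information captures little of the arrays built from $X_t$.

**Lemma 5.** *Let $Y$ be a random variable, and let $J=I(c;Y\mid G_t)$ be the conditional mutual information. Let $P$ be an orthogonal projection on $\mathcal H$, of rank at most $d$, that is a function of $(G_t,Y)$. If $u$ is the difference of two columns of $M$, then*

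$$\mathbb E\|P[X_tMX_t^\top]\|^2\le C(nJ+d),\qquad \sum_i\mathbb E\|Ps_i(X_tu)\|^2\le C(nJ+d).$$

*Proof.* Condition on $G_t$, write $X=X_t$, and first suppose that $P$ is fixed.

Let $x$ be the vector formed by any set of rows of $X$. Hoeffding's lemma gives $\mathbb E\exp\langle w,x\rangle\le\exp(\|w\|^2/4)$ for every $w$. As in Hsu et al. (2012), introduce an independent standard Gaussian vector $z$. For $0\preceq A\preceq I/2$,

$$\mathbb E\exp(x^\top Ax)=\mathbb E\exp\big(\sqrt2\langle A^{1/2}z,x\rangle\big)\le\det(I-A)^{-1/2}\le\exp(\operatorname{tr}A).\tag{4}$$

Put $\mu=\|M\|_F$ and $\kappa=1/(8K\mu^2)$, and let

$$F_1=\|P[XMX^\top]\|^2,\qquad F_2=\sum_i\|Ps_i(Xu)\|^2 .$$

We claim that

$$\mathbb E\exp(\kappa F_m/n)\le\exp(d/n),\qquad m=1,2.\tag{5}$$

The function $F_2$ is a nonnegative quadratic form in $X$. Its operator norm is at most $n\|u\|^2\le2n\mu^2$, and its trace is $\|u\|^2\sum_i\sum_{j\ne i}\|P\mathbf 1_{ij}\|^2\le4\mu^2d$. So (4) gives the claim for $F_2$.

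For $F_1$ we decouple. Given a set $S$ of nodes, let $x$ and $y$ collect the rows of $X$ inside and outside $S$, and define

$$H_S(x,y)=\sum_{i\in S,\ j\notin S}(x_i^\top My_j)\mathbf 1_{ij}.$$

The array $[XMX^\top]$ is the average of $2H_S$ over all sets $S$. By Jensen's inequality, it suffices to bound $\mathbb E\exp(4\kappa\|PH_S\|^2/n)$ for each $S$.

Write $\|PH_S(x,y)\|^2=x^\top A_yx$. Since $\|H_S(x,y)\|\le\mu\|x\|\|y\|$, we have $\|A_y\|\le\mu^2\|y\|^2\le2n\mu^2$. The trace of $A_y$ is itself a nonnegative quadratic form $y^\top A'y$, with

$$\|A'\|\le nK\mu^2,\qquad \operatorname{tr}A'=\mu^2\sum_{i\in S,\ j\notin S}\|P\mathbf 1_{ij}\|^2\le\mu^2d .$$

Apply (4) first to $x$ and then to $y$. This gives the bound $\exp(4\kappa\mu^2d/n)\le\exp(d/n)$ and proves (5).

For random $P$, use the inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}\exp f$. Take $\nu$ to be the law of $(c,Y)$ given $G_t$, and $\nu'$ the product of its marginals. By (5), averaging over $G_t$ gives $\kappa\,\mathbb EF_m/n\le J+d/n$. ∎

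The next lemma is where color refinement enters.

**Lemma 6.** *Let $J_t=I(c;Y_{\le t}\mid G_t)$ and $h=N/n+n\delta^2$. For $\lambda\ge1$, we have $J_t+h\le(C\lambda^2)^th$.*

*Proof.* Write $z_i,\bar z_i,x_i$ for the rows of $Z,\bar Z_t,X_t$. Then

$$z_i^\top Mz_j-x_i^\top Mx_j=z_i^\top M\bar z_j+z_j^\top M\bar z_i-\bar z_i^\top M\bar z_j .$$

The term $z_i^\top M\bar z_j$ is $\mathbb E[M_{kc_j}\mid g_{t,j}]$ evaluated at $k=c_i$. By (2), this depends on $k$ only through $\chi_{t+1}(k)$. The whole right-hand side is therefore a function of $G_{t+1}$. It follows that

$$\Theta=\widehat\Theta+\lambda n^{-1/2}[X_tMX_t^\top]+\Theta',$$

where $\widehat\Theta$ is a function of $G_{t+1}$, and $\Theta'=\lambda n^{-1/2}[Z(M'-M)Z^\top]$ satisfies $\|\Theta'\|^2\le\lambda^2n\delta^2$.

By the chain rule,

$$J_{t+1}=I(c;Y_{\le t}\mid G_{t+1})+I(c;Y_{t+1}\mid Y_{\le t},G_{t+1}).$$

The first term is at most $J_t$, because $G_{t+1}$ determines $G_t$ and is a function of $(c,G_t)$.

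For the second term, compare (3) with the law $\mathscr N(Q_{t+1}\widehat\Theta,I_N)$, which depends only on $(Y_{\le t},G_{t+1})$. By Lemma 5, the term is at most

$$\tfrac12\mathbb E\|Q_{t+1}(\Theta-\widehat\Theta)\|^2\le\frac{\lambda^2}n\mathbb E\|Q_{t+1}[X_tMX_t^\top]\|^2+\lambda^2n\delta^2\le C\lambda^2(J_t+h).$$

Since $J_0=0$, the result follows by induction. ∎

We now reduce estimation to testing the label of one node, following the strategy of Zhang and Zhou (2016). Fix $k\ne l$ with $D_T(k,l)=D_T$. Let $\mathbb P_i^k$ be the law of $(e,c_{-i},Y_{\le T})$ given $e_i=1$ and $c_i=k$, and define $\mathbb P_i^l$ likewise.

Let $\Delta_i$ be the value of $\Theta$ at $c_i=k$ minus its value at $c_i=l$. This is a function of $c_{-i}$. Put $P=\sum_{t\le T}Q_t^\top Q_t$. By (3), under $\mathbb P_i^k$,

$$\log\frac{d\mathbb P_i^k}{d\mathbb P_i^l}=U_i+\frac{V_i}2,\qquad U_i=\sum_t\langle Q_t\Delta_i,\zeta_t\rangle,\qquad V_i=\sum_t\|Q_t\Delta_i\|^2=\|P\Delta_i\|^2 .$$

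The two error probabilities of any test between these laws add up to at least

$$\alpha_i=\int\min(d\mathbb P_i^k,d\mathbb P_i^l)=\mathbb E_i^k\min\{1,\exp(-U_i-V_i/2)\}.$$

Finally, let $u=M_{\cdot k}-M_{\cdot l}$, $\bar\Delta_i=\lambda n^{-1/2}s_i(\bar Z_{T-1}u)$ and $\xi_i=\Delta_i-\bar\Delta_i$. Then

$$\sqrt{V_i}\le\|\bar\Delta_i\|+\|P\xi_i\|.\tag{6}$$

Here $n\|\bar\Delta_i\|^2/\lambda^2$ is a sum of $n-1$ independent bounded nonnegative variables, each with mean $D_T$.

**Lemma 7.** *For $\lambda\ge1$,*

$$\frac1n\sum_i\mathbb E_i^k\|P\xi_i\|^2\le(C\lambda^2)^T\Big(\frac N{n^2}+\delta^2\Big),\tag{7}$$

$$\mathbb EL(\hat c,c)\ge\frac1{Cn}\sum_i\alpha_i-C\exp(-n/C).\tag{8}$$

*Proof.* The array $\xi_i$ differs from $\lambda n^{-1/2}s_i(X_{T-1}u)$ by an array of norm at most $2\lambda\delta$. The projection $P$ has rank at most $TN$ and is a function of $(e,Y_{\le T-1})$. Lemma 5 gives

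$$\frac1n\sum_i\mathbb E\|P\xi_i\|^2\le\frac{C\lambda^2}{n^2}(nJ_{T-1}+TN)+8\lambda^2\delta^2 .$$

Passing from $\mathbb E$ to $\mathbb E_i^k$ costs at most a factor $1/R_{1k}$. Lemma 6 now gives (7).

For (8), let $\phi_i$ minimize $\sum_{j\ne i}\mathbb 1\{\hat c_j\ne\phi(c_j)\}$, with a fixed rule for ties. Put $\tilde c_i=\phi_i^{-1}(\hat c_i)$. This is a function of $(e,c_{-i},Y_{\le T})$, so

$$\mathbb P(\tilde c_i\ne c_i)\ge\min(R_{1k},R_{1l})\,\alpha_i .$$

Let $p=\min_m\pi_m$. By enlarging $C$, we may assume $n>4/p$. Suppose that every community has at least $pn/2$ nodes and that $L(\hat c,c)\le p/8$, with the minimum attained at $\phi$. Any other permutation differs from $\phi$ on a whole community. It therefore has at least $3pn/8-1>pn/8$ mismatches outside node $i$.

On this event $\phi_i=\phi$ for all $i$, and the proportion of errors of $\tilde c$ equals $L(\hat c,c)$. By Hoeffding's inequality for the community sizes,

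$$\frac1n\sum_i\mathbb P(\tilde c_i\ne c_i)\le\frac8p\,\mathbb EL(\hat c,c)+K\exp(-p^2n/2).$$

This proves (8). ∎

*Proof of Proposition 2.* If $T<\tau$, then $D_T=0$, so $\bar\Delta_i=0$ and $V_i=\|P\xi_i\|^2$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives

$$\alpha_i\ge\tfrac12\exp\{-\mathrm{KL}(\mathbb P_i^k\|\mathbb P_i^l)\}=\tfrac12\exp(-\mathbb E_i^kV_i/2).$$

Average over $i$, and apply Jensen's inequality, (7) and (8). ∎

*Proof of Theorem 3(a).* Constants may now depend on all the fixed quantities. We first analyze one run.

In round $t$, let $\mu_k$ be the vector with entries $|S|^{-1/2}\sum_{j\in S}B_{kc_j}$, where $S$ ranges over the blocks of $I_{t-1}$. These blocks do not depend on the edges between $I_{t-1}$ and $I_t$. Given $(c,e)$ and the blocks, the vectors $y_i-\mu_{c_i}$, $i\in I_t$, are therefore independent standard Gaussian vectors of dimension at most $K^2$.

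Fix a small constant $\omega>0$. Let $\mathcal A$ be the event that both of the following hold:

- in every set $I_t$, the empirical law of $(e_i,c_i)$ is entrywise within $\omega$ of $R$;
- in every round, $\sum_{i\in I_t}\|y_i-\mu_{c_i}\|^2\le2K^2|I_t|$.

Hoeffding's inequality and a chi-squared tail bound give $\mathbb P(\mathcal A^c)\le\exp(-n/C)$ for large $n$.

We claim that on $\mathcal A$, for each $t$, some function of the block of $i$ equals $g_{t,i}$ for all but $O(n/\lambda^2)$ nodes $i\in I_t$. This is immediate for $t=0$. Assume it for $t-1$.

For a pair $k,l$ and $j\in I_{t-1}$, put $d_j=M_{kc_j}-M_{lc_j}$ and $\bar d_j=\mathbb E[d_j\mid g_{t-1,j}]$. By the induction hypothesis, there is a bounded vector $f$, constant on blocks, that equals $\bar d$ outside $O(n/\lambda^2)$ nodes. If $\Pi$ is the projection onto vectors constant on blocks, then

$$\frac n{\lambda^2}\|\mu_k-\mu_l\|^2=\|\Pi d\|^2\ge2\langle d,f\rangle-\|f\|^2\ge|I_{t-1}|\big(D_t(k,l)-C\omega\big)-O(n/\lambda^2).$$

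The last step uses $\mathbb E[2d_j\bar d_j-\bar d_j^2]=D_t(k,l)$, and the constant multiplying $\omega$ does not depend on $\omega$. For $\omega$ small enough and $n$ large, we obtain

$$\|\mu_k-\mu_l\|^2\ge(1-\varepsilon/2)\frac{|I_{t-1}|}n\lambda^2D_t(k,l)\qquad\text{for all }k,l.\tag{9}$$

Now use the standard $K$-means argument (Lei and Rinaldo, 2015). Let $\nu_{a_i}$ be the center assigned to $i\in I_t$. The centers $\mu_1,\dots,\mu_K$ have cost at most $2K^2|I_t|$, so the triangle inequality gives

$$\sum_{i\in I_t}\|\mu_{c_i}-\nu_{a_i}\|^2\le C|I_t|.\tag{10}$$

Give each center $\nu_a$ the color $\chi_t(k)$ of a nearest $\mu_k$. If node $i$ receives the wrong color in this way, then $\|\mu_{c_i}-\nu_{a_i}\|\ge\lambda/C$ by (9). By (10), there are $O(n/\lambda^2)$ such nodes. This proves the claim. The argument allows $K$-means to split a color class, so the number of colors need not be known.

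In round $T$ we have $|I_{T-1}|\ge(1-2T\varepsilon)n$, and (9) gives

$$\|\mu_k-\mu_l\|^2\ge(1-\tfrac52T\varepsilon)\lambda^2D_T\qquad(k\ne l).$$

Each community occupies a positive fraction of $I_T$, so (10) puts a center within distance $O(1)$ of each $\mu_k$. Since $\lambda\to\infty$, this matches the $K$ centers bijectively with the communities.

Consider a node $i$ outside the small sets of the run. Its edges to the large set have no influence on the blocks, the centers or $\mathcal A$. Conditionally on these and on $(c,e)$, its final vector $y_i$ is Gaussian with covariance at most $I$. Its mean is within $\max_k|B_{kk}|=o(\lambda)$ of $\mu_{c_i}$, the difference being due to $W_{ii}=0$.

On $\mathcal A$, assigning $i$ to a wrong community $l$ requires the noise in a fixed direction to exceed $\|\mu_{c_i}-\mu_l\|/2-o(\lambda)$. Thus the probability that $\mathcal A$ fails or $i$ is misclassified is at most

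$$p_n=K\exp\{-(1-\tfrac52T\varepsilon-o(1))\lambda^2D_T/8\}+\exp(-n/C).$$

It remains to combine the runs. For run $m=1,2$, let $nL_m$ be its number of errors outside its own small sets, and set $L_m=1$ if its event $\mathcal A$ fails. Then $\mathbb EL_m\le p_n$.

If $L_1+L_2$ is below a small constant, every community has at least $n/C$ nodes in the large set, and step 3 finds the correct permutation. In that case $L(\hat c,c)\le L_1+L_2$. Hence $L(\hat c,c)\le C(L_1+L_2)$ in all cases, and taking expectations proves (a). ∎

*Proof of Theorem 3(b).* The upper bound follows from (a), since $\lambda^2=o(n)$ and $\varepsilon$ is arbitrary.

For the lower bound take $\delta=0$. Let $\Phi$ be the standard normal distribution function, and put $\psi(v)=2\Phi(-\sqrt v/2)$. The function $\psi$ is decreasing and convex, and $\log\psi(v)\sim-v/8$ as $v\to\infty$. Direct integration gives

$$\mathbb E\min\{1,\exp(-U-v/2)\}=\psi(v)\qquad\text{for }U\sim\mathscr N(0,v).\tag{11}$$

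Under (ii), $V_i$ is a function of $(e,c_{-i})$, so $\alpha_i=\mathbb E_i^k\psi(V_i)$. By (6), (7) and Minkowski's inequality,

$$\frac1n\sum_i\mathbb E_i^kV_i\le(1+o(1))\lambda^2D_1 .$$

Jensen's inequality and (8) finish this case.

For (i) and (iii), we first show that for every $v>0$,

$$\alpha_i\ge\psi(v)-\mathbb P_i^k(V_i>v).\tag{12}$$

Define $U'$ and $V'$ like $U_i$ and $V_i$, keeping only the rounds $t$ with $\sum_{s\le t}\|Q_s\Delta_i\|^2\le v$. Whether round $t$ is kept is determined before $\zeta_t$ is drawn. Therefore $\mathbb E_i^k\exp(\theta U'-\theta^2V'/2)=1$ for every real $\theta$.

Let $z$ be an independent standard normal variable, and put $U''=U'+\sqrt{v-V'}\,z$. Its moment generating function shows that $U''\sim\mathscr N(0,v)$. Averaging over $z$, the concavity of $\min(1,\cdot)$ and (11) give

$$\mathbb E_i^k\min\{1,\exp(-U'-V'/2)\}\ge\psi(v).$$

Since $(U',V')=(U_i,V_i)$ on $\{V_i\le v\}$, this proves (12).

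Take $v=(1+2\eta)^2\lambda^2D_T$ with $\eta>0$ fixed. By (6) and the inequalities of Hoeffding and Markov,

$$\frac1n\sum_i\mathbb P_i^k(V_i>v)\le\exp(-n/C)+\frac1{\eta^2\lambda^2D_T}\cdot\frac1n\sum_i\mathbb E_i^k\|P\xi_i\|^2 .$$

The first term is $o(\psi(v))$ because $\lambda^2=o(n)$. Under (i), $X_{T-1}=0$ and the second term vanishes. Under (iii), (7) shows that the second term is $o(\psi(v))$ whenever $(1+2\eta)^2<1+\beta$.

In both cases, (8) and (12) give $r_n(T,N)\ge\psi(v)/C$ for large $n$. Letting $\eta\to0$ completes the proof. ∎

*Proof of Theorem 1.* Suppose neither alternative holds. Then $T<\tau$ and $N\lambda^{2T}/n^2$ is bounded along a subsequence. Proposition 2 with $\delta=0$ bounds $r_n$ away from zero along that subsequence. If $T\ge\tau$, then Theorem 3(a) gives $r_n\to0$.

Suppose finally that $N\lambda^{2T}/n^2\to\infty$. Subtract $b$ from the off-diagonal weights. Let $m=\min(n,\lfloor N/n\rfloor)$, so that $m\ge K$ and $m\lambda^{2T}/n\to\infty$. Draw an $n\times m$ standard Gaussian matrix $\Omega$. With $A=W/(\lambda\sqrt n)$, use the $T$ rounds to compute $A^T\Omega$, where $A^T$ is the $T$th power.

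Put $A_0=ZMZ^\top/n$, $r=\operatorname{rank}M$ and $\theta=1/\lambda+1/n$. The noise matrix has operator norm $O_P(\sqrt n)$, and the diagonal of $A_0$ is $O(1/n)$. Hence $\|A-A_0\|=O_P(\theta)$. With probability tending to one, $A_0$ has $r$ nonzero eigenvalues, bounded away from zero and infinity in absolute value.

Let $\Pi_0$ be the projection onto the range of $A_0$. Let $\Lambda$ and $U$ contain the $r$ eigenvalues of $A$ of largest modulus and their eigenvectors. The inequalities of Weyl and Davis–Kahan give

$$\|UU^\top-\Pi_0\|=o_P(1),\qquad \|A^T\Omega-U\Lambda^TU^\top\Omega\|=O_P(\theta^T\sqrt n)=o_P(\sqrt m).$$

The matrix $U^\top\Omega$ is standard Gaussian of size $r\times m$, so the reciprocal of its smallest singular value is $O_P(m^{-1/2})$. Let $\widehat\Pi$ be the projection onto the top $r$ left singular vectors of $A^T\Omega$. Wedin's theorem gives $\|\widehat\Pi-\Pi_0\|_F=o_P(1)$.

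The rows of $\Pi_0$ are constant within communities. With probability tending to one, rows from different communities are at distance at least $1/(C\sqrt n)$. Indeed, this holds for $A_0=\Pi_0A_0$, whose operator norm is bounded. The $K$-means argument used at (10), applied to the rows of $\widehat\Pi$, therefore misclassifies $o_P(n)$ nodes. ∎

*Proof of Theorem 4.* Let $\mathcal V_0\subset\mathbb R^K$ be the row space of $R$. Let $\mathcal V_t$ be spanned by the entrywise products of vectors in $\mathcal V_0$ with indicators of color classes of $\chi_t$. By (2),

$$\chi_{t+1}(k)=\chi_{t+1}(l)\iff(Mf)_k=(Mf)_l\ \text{ for all }f\in\mathcal V_t.\tag{13}$$

(a) The matrix $R$ is strictly diagonally dominant by columns, so it is invertible and $\mathcal V_0=\mathbb R^K$. Since $M$ has distinct rows, (13) gives $\tau=1$.

(b) Let $K=2r$, and group the communities into pairs $\{2p-1,2p\}$, $p=1,\dots,r$. Let $A_{xk}=1/2$ if $x$ and $k$ lie in the same pair, and $A_{xk}=0$ otherwise. Define

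$$KR=\theta A+(1-\theta)K^{-1}\mathbf 1\mathbf 1^\top,\tag{14}$$

where $\theta\in(0,1)$ solves $\theta/2+(1-\theta)/K=\gamma$. The communities are balanced, each has accuracy $\gamma$, and $\mathcal V_0$ consists of the vectors that are constant on pairs.

Let $h_0=\mathbf 1$. For $p\ge1$, let $h_p$ equal $(1,-1)$ on pair $p$ and zero elsewhere. For any $\alpha\ne0$, put

$$M=I+\alpha\sum_{p=1}^r\big(h_{p-1}h_p^\top+h_ph_{p-1}^\top\big).$$

For $f\in\mathcal V_0$ we have $Mf=f+\alpha\langle\mathbf 1,f\rangle h_1$. By (13), $\chi_1$ separates different pairs and splits only the first pair.

Suppose that $\chi_t$ splits exactly the first $t<r$ pairs. Then $\mathcal V_t=\mathcal V_0+\operatorname{span}(h_1,\dots,h_t)$. Since $Mh_p=h_p+2\alpha(h_{p-1}+h_{p+1})$ for $1\le p<r$, the coloring $\chi_{t+1}$ splits exactly the first $t+1$ pairs. Thus $\tau=r$, and in particular the rows of $M$ are distinct. If $\alpha=0$, no pair is ever split, so $\tau=\infty$.

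(c) The spaces $\mathcal V_t$ increase with $t$. If $\mathcal V_t=\mathcal V_{t-1}$, then $\chi_{t+1}=\chi_t$ and the refinement stops. A finite depth therefore requires $\mathcal V_0\subsetneq\dots\subsetneq\mathcal V_{\tau-1}$, which gives

$$\tau\le K-\operatorname{rank}R+1 .$$

For balanced communities, $KR$ is a positive column-stochastic matrix. It has the simple eigenvalue one, and all its other eigenvalues have modulus less than one. Its trace $\gamma K$ exceeds one, so it has at least two nonzero eigenvalues, and $\operatorname{rank}R>\gamma K$. Hence

$$\tau\le s:=K-\lfloor\gamma K\rfloor=\lceil(1-\gamma)K\rceil .$$

To attain this value, note that $1\le s\le K-1$. Let column $k$ of $A$ be the first unit vector if $k\le s$, and the $k$th unit vector otherwise. Define $R$ by (14) with $\theta=(\gamma K-1)/\lfloor\gamma K\rfloor\in(0,1)$. Then $\operatorname{tr}R=\gamma$, and $\mathcal V_0$ consists of the vectors that are constant on $\{1,\dots,s\}$.

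Define $M$ by

- $M_{kk}=2$ and $M_{k,k+1}=M_{k+1,k}=-1$ for $k<s$;
- $M_{kk}=1$ for $k=s$ and for $k>s+1$;
- all other entries equal to zero.

We claim that for $1\le t\le s$, the color classes of $\chi_t$ are $\{t+1,\dots,s+1\}$ and singletons. Rows $2,\dots,s+1$ of $M$ are orthogonal to $\mathcal V_0$, while the other rows have distinct nonzero projections onto it. This proves the claim for $t=1$.

If the claim holds for some $t<s$, then $\mathcal V_t$ consists of the vectors that are constant on $\{t+1,\dots,s\}$. Rows $t+2,\dots,s+1$ are supported on this set and sum to zero, so they are orthogonal to $\mathcal V_t$. Row $t+1$ is not, because $M_{t+1,t}=-1$. This proves the claim for $t+1$, and so $\tau=s$. ∎
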